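\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}[lemma]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{How far ahead must an attacker see?\\
A $4/3$ power law for cyber attacks on random layered-security trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the layered-security model of Agnarsson, Greenlaw, and Kantabutra, an attacker who knows every penetration cost and every prize buys a rooted subtree of a weighted tree. We ask how much more the attacker must pay if it sees only $\ell$ layers beyond the part it has already penetrated. We answer this question for the infinite $b$-ary tree, $b\geq2$, with independent weights, where the costs are exponential with mean one and the prizes have any common bounded non-negative distribution with positive mean. In this setting we prove three results about the expected cost per unit of prize, as the game-over threshold tends to infinity. First, a fully informed attacker pays an explicit rate $\gamma$, which for unit prizes is $(\sqrt b-\sqrt{b-1})^2$. Second, every adaptive attacker who sees $\ell$ layers ahead pays at least $\gamma+\Omega(\ell^{-4/3})$. Third, a simple attack of this kind pays at most $\gamma+O(\ell^{-4/3})$. Hence, seeing $\Theta(\eta^{-3/4})$ layers ahead is necessary and sufficient for coming within a small relative error $\eta$ of the fully informed attacker.
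\end{abstract}

{\bf Keywords:} cyber security, layered security, weighted rooted trees, lookahead, value of information, random weights, critical exponents.

\section{Introduction}
\label{sec:intro}

A layer of security does two jobs. It costs something to break, and it hides what lies behind it. An intruder who controls a few machines can inspect their surroundings, but usually cannot inspect the far side of the network. The intruder must therefore pay for some layers before learning whether they lead anywhere. A defender would like to know what this ignorance is worth.

Agnarsson, Greenlaw, and Kantabutra~\cite{AGK} model the first job. Their system is a rooted tree of containers, each with a penetration cost and a prize. An attack is a subtree containing the root, and it wins when its prize reaches a game-over threshold. They give hardness results and algorithms for an attacker who knows the whole system, and in~\cite{AGK2} they study how a defender should arrange the weights. In~\cite[Section 2.5]{AGK} they point out that less information cannot help the attacker, and their last open question invites online variants of the model. Here we measure information in layers and ask for a rate. If the attacker sees $\ell$ layers ahead, how quickly does its disadvantage vanish as $\ell$ grows?

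We study this question on the infinite $b$-ary tree with independent exponential costs and independent, identically distributed, bounded prizes. The disadvantage turns out to be of exact order $\ell^{-4/3}$, for every $b\geq2$ and every such non-negative prize distribution with positive mean. We know of no earlier upper or lower bound on this rate.

Search in trees with random weights has been studied by Karp and Pearl~\cite{KP}, Aldous~\cite{A92}, and Pemantle~\cite{Pem}. There the object sought is a path, and the scarce resource is the number of inspections. For subtrees and complete information, Aldous~\cite{A98} characterized the least average weight of a large tree in the mean-field distance model through a distributional fixed-point equation. Our recursion (\ref{eqn:X}) is the $b$-ary counterpart of that equation. An integer-valued relative describes parking on trees, and Aldous, Contat, Curien, and H\'enard~\cite{ACCH} located its phase transition on the binary tree. The geometry of large parked clusters, discussed there and by Contat and Curien~\cite{CC}, suggested our exponents, although our proofs do not use it.

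The closest methods come from the Derrida--Retaux recursion~\cite{DR}, in which the randomness sits only at the leaves. Our Lemma~\ref{lmm:identity} is modeled on an identity of Collet, Eckmann, Glaser, and Martin~\cite{CEGM} for that recursion. The idea of differentiating such an identity and applying moment inequalities is used by Chen, Derrida, Hu, Lifshits, and Shi~\cite{CDHLS}. These authors and Dagard~\cite{CDDHLS} proved, under a moment condition, that the Derrida--Retaux free energy at distance $\delta$ above criticality is $\exp(-\delta^{-1/2+o(1)})$. In our model every layer brings new randomness, and the corresponding quantity is $\exp(-\Theta(\delta^{-3/4}))$. A further difficulty here is that the attacker's view moves with the attack, so its decisions in all layers are linked. Section~\ref{sec:lower} deals with this.

The paper is arranged as follows. Section~\ref{sec:model} defines the model and the problem. Section~\ref{sec:surplus} translates the problem into two recursions and derives the basic identity. Section~\ref{sec:critical} analyzes the fully informed attacker at the critical price. Section~\ref{sec:lower} proves the lower bound for all attacks that see $\ell$ layers ahead, and Section~\ref{sec:upper} proves the matching upper bound. Section~\ref{sec:summary} lists open questions. Table~\ref{tab:summary} collects the results.

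\begin{table}[htb]
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
{\bf Quantity} & {\bf Value} & {\bf Reference}\\
\hline
Rate with complete information & $\gamma$, see (\ref{eqn:gamma}) & Theorem~\ref{thm:main}\\
Rate with horizon $\ell$ & $\gamma+\Theta(\ell^{-4/3})$ & Theorem~\ref{thm:main}\\
Horizon needed for rate $(1+\eta)\gamma$ & $\Theta(\eta^{-3/4})$ & Corollary~\ref{cor:horizon}\\
Surplus per leaf at price $\gamma+\delta$ & $\exp(-\Theta(\delta^{-3/4}))$ & Corollary~\ref{cor:free}\\
\hline
\end{tabular}
\end{center}
\caption{Results for the model of Definition~\ref{def:model} ($b$-ary tree, independent weights, exponential costs, bounded prizes). ``Rate'' is the limiting expected cost per unit of prize, and $\eta,\delta>0$ are small.}
\label{tab:summary}
\end{table}

\section{Model for Attacks with Limited Information}
\label{sec:model}

\subsection{Basic Setup}

We use the weighted-tree model of~\cite{AGK}, and attach the cost of each edge to its lower endpoint.

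\begin{definition}
\label{def:model}
A {\em random cyber-security model\/} consists of the infinite tree $T$, rooted at $r$, in which every vertex has $b\geq2$ children, together with a {\em penetration cost\/} $c(v)$ and a {\em prize\/} $p(v)$ for each $v\neq r$. All of these weights are independent. The costs are exponential with mean one. The prizes have a common bounded non-negative distribution with positive mean.
\end{definition}

The root carries no weights. For a finite set $S$ of vertices, $c(S)$ and $p(S)$ are its total cost and total prize. The letters $c$ and $p$ alone denote an independent cost and prize. The subtree consisting of $v$ and its descendants is $T(v)$, and its first layer is $\{v\}$.

\begin{definition}
\label{def:attack}
Let $\ell\in\{1,2,\ldots\}\cup\{\infty\}$, and let $G>0$ be the game-over threshold. An {\em attack with horizon $\ell$\/} is a sequence of subtrees $\{r\}=S_0\subset S_1\subset\cdots$, each obtained from the previous one by adding one vertex. The vertex added to $S_t$ is chosen, possibly with independent coin flips, using only the history and the weights of the vertices within distance $\ell$ of $S_t$. The attack stops when $p(S_t)\geq G$, which must happen almost surely. We let $B_\ell(G)$ be the infimum of the expected final cost over all such attacks.
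\end{definition}

\subsection{The Horizon Problem}

The function $B_\ell$ is non-decreasing, and it is finite because the attacker can follow a fixed ray. The attacker can also buy two fixed children of $r$ and attack their subtrees separately, so $B_\ell(G+G')\leq B_\ell(G)+B_\ell(G')+2$. Fekete's lemma, applied to $B_\ell+2$, gives the following.

\begin{observation}
The {\em rate\/} $\gamma_\ell=\lim_{G\to\infty}B_\ell(G)/G$ exists, and $\gamma_1\geq\gamma_2\geq\cdots\geq\gamma_\infty$.
\end{observation}

\begin{problem}
\label{prob:horizon}
{\sc Given:} A random cyber-security model.

{\sc Horizon Problem:} How large is $\gamma_\ell-\gamma_\infty$ as a function of $\ell$?
\end{problem}

{\sc Convention:} Constants depend only on $b$ and the prize distribution, unless we say otherwise. We write $x\lesssim y$ if $x\leq Cy$ for such a constant $C>0$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Also, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$.

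\subsection{Some Limitations of the Model}

The weights are random, and are not chosen by a defender. The attacker knows their distribution and pays nothing for looking or computing. The tree is infinite, so the rates describe attacks that are large, yet small compared with the system. The exponential distribution of the costs is essential to our proofs.

\section{The Surplus of a Cyber Attack}
\label{sec:surplus}

In this section we reduce Problem~\ref{prob:horizon} to the study of two recursions.

\subsection{Two Recursions}

Suppose that the attacker can sell prizes at a {\em price\/} $g>0$. The {\em surplus\/} of a set $S$ is then $gp(S)-c(S)$. For $v\neq r$, let $X_k(v)$ be the largest surplus of a set that is either empty or a subtree rooted at $v$ within the first $k$ layers of $T(v)$. If $u_1,\ldots,u_b$ are the children of $v$, then
\begin{equation}
\label{eqn:X}
X_0(v)=0,\qquad X_{k+1}(v)=\Bigl(gp(v)-c(v)+\sum_{i=1}^bX_k(u_i)\Bigr)^+.
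\end{equation}
We usually omit $v$, and write $X_k(g)$ to display the price. For fixed weights, $X_k(g)$ is non-decreasing in $k$ and in $g$. As a maximum of affine functions, it is convex in $g$.

Let $\F_v^k$ be the $\sigma$-field generated by the weights in the first $k$ layers of $T(v)$. For a finite horizon $\ell$, define
\begin{equation}
\label{eqn:V}
V_0(v)=0,\qquad V_{N+1}(v)=\Bigl(gp(v)-c(v)+\sum_{i=1}^b\E\bigl[V_N(u_i)\mid\F_{u_i}^{\ell-1}\bigr]\Bigr)^+.
\end{equation}
This is a dynamic program of the kind familiar from branching bandits~\cite{Weiss}. By induction, $V_N(v)$ is bounded for each $N$, is $\F_v^\ell$-measurable, and is non-decreasing in $N$. Moreover, $V_N=X_N$ for $N\leq\ell$.

\begin{lemma}
\label{lmm:link}
Let $\ell$ be finite and $g>0$.
\begin{enumerate}
\item[(i)] If $\E X_k\leq C_0$ for all $k$, then $B_\infty(G)\geq gG-bC_0$ for all $G$.
\item[(ii)] If $\E V_N\leq C_0$ for all $N$, then $B_\ell(G)\geq gG-bC_0$ for all $G$.
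\item[(iii)] If $\E X_\ell\geq1$, then $\gamma_\ell\leq g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The surplus of any finite subtree containing $r$ is at most the sum of $\sup_kX_k(u)$ over the children $u$ of $r$. Take expectations.

(ii) Fix an attack and an integer $n$, and keep $S_t$ constant once the attack has stopped. Let $\partial S_t$ be the set of vertices outside $S_t$ whose parent is in $S_t$, and let $|v|$ be the distance from $r$ to $v$. For $t\leq n$, put
\[
\Phi_t=gp(S_t)-c(S_t)+\sum_{v\in\partial S_t}V_{n+1-|v|}(v).
\]
The attacker knows $\Phi_t$ at time $t$. Given its information, the unseen weights are independent and have their original distributions. Suppose that it now buys $v$. It has seen exactly $\ell-1$ layers of $T(u_i)$ for each child $u_i$ of $v$. So the conditional mean of $\Phi_{t+1}-\Phi_t$ is $Y-Y^+\leq0$, where $Y$ is the expression inside the parentheses in (\ref{eqn:V}) for $N=n-|v|$. Hence
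\[
g\,\E p(S_n)-\E c(S_n)\leq\E\Phi_n\leq\E\Phi_0\leq bC_0.
\]
Let $n\to\infty$ and use monotone convergence.

(iii) Fix a ray from $r$. In each round, buy the next vertex of the ray, take a fixed child $u$ of it that is off the ray, and buy a set attaining $X_\ell(u)$. This set can be found with horizon $\ell$. The rounds are independent and identically distributed, and their prizes are bounded with positive mean. The mean surplus of a round is $g\E p-1+\E X_\ell\geq0$. By Wald's identity, the expected cost of reaching $G$ is at most $g(G+P)$, where $P$ bounds the prize of one round.
\end{proof}

\subsection{An Identity and the Critical Price}

Let $m(\sigma)=\E e^{\sigma p}$ and $\chi(\sigma)=\sigma m'(\sigma)/m(\sigma)$. Since $m'/m$ is positive and non-decreasing, $\chi$ has positive derivative on $[0,\infty)$ and increases from $0$ to $\infty$. For a bounded random variable $X\geq0$, let $F_gX$ denote the positive part of the sum of $gp-c$ and $b$ independent copies of $X$. Thus $X_{k+1}(g)$ is distributed as $F_gX_k(g)$. For $s>0$, define
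\begin{align*}
f_s(x)&=\bigl(s(1+s)x-1\bigr)e^{sx}, & \eps_g(s)&=1-\frac{(1+s)(1-\chi(gs))}{b},\\
H_X(s)&=\E e^{sX}, & \lambda_{g,X}(s)&=\frac{b\,m(gs)H_X(s)^{b-1}}{1+s},
\end{align*}
and
\[
D_X(s)=\E f_s(X)=s(1+s)H_X'(s)-H_X(s).
\]
Primes on $H$, $D$, $\lambda$, and $\eps$ denote derivatives in $s$.

\begin{lemma}
\label{lmm:identity}
For all $g,s>0$, with the argument $s$ suppressed,
\begin{align}
(1+s)H_{F_gX}&=m(gs)H_X^b+s\,\Prob(F_gX=0),\label{eqn:H}\\
D_{F_gX}&=\lambda_{g,X}\,(D_X+\eps_gH_X),\label{eqn:D}\\
(\ln\lambda_{g,X})'&=\frac{b\eps_g+(b-1)D_X/H_X}{s(1+s)}.\label{eqn:drift}
\end{align}
\end{lemma}

\begin{proof}
For fixed $z\geq0$ we have $\Prob(c\geq z)=e^{-z}$ and $(1+s)\E e^{s(z-c)^+}=e^{sz}+se^{-z}$. Averaging over $z$ gives (\ref{eqn:H}). Apply the operator $h\mapsto sh'-h$ to both sides of (\ref{eqn:H}). The left side becomes $D_{F_gX}$. The right side becomes $m(gs)H_X^{b-1}\bigl(bsH_X'-(1-\chi(gs))H_X\bigr)$, which equals the right side of (\ref{eqn:D}). Finally,
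\[
(\ln\lambda_{g,X})'=\frac{\chi(gs)}{s}-\frac1{1+s}+(b-1)\frac{H_X'}{H_X},
\]
and substituting $H_X'=(D_X+H_X)/(s(1+s))$ gives (\ref{eqn:drift}).
\end{proof}

Define the {\em critical price\/} by
\begin{equation}
\label{eqn:gamma}
\gamma=\max_{\sigma>0}\frac{\sigma(1-\chi(\sigma))}{b-1+\chi(\sigma)}.
\end{equation}
The fraction tends to zero with $\sigma$, is positive for small $\sigma$, and is negative for large $\sigma$. So the maximum is positive and is attained at some $\sigma_0$. Fix $\theta=\sigma_0/\gamma$. With $\sigma=\gamma s$ we have $b\eps_\gamma(s)=b-1+\chi(\sigma)-\sigma(1-\chi(\sigma))/\gamma$. This is non-negative and vanishes at $s=\theta$. Therefore
\begin{equation}
\label{eqn:double}
\eps_\gamma(\theta)=\eps_\gamma'(\theta)=0.
\end{equation}
The first equation also shows that $\theta>b-1\geq1$. For unit prizes $\chi(\sigma)=\sigma$, and (\ref{eqn:gamma}) gives $\gamma=(\sqrt b-\sqrt{b-1})^2$.

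From now on $H(X)$, $H'(X)$, $D(X)$, $D'(X),\ldots$, and $\lambda_g(X)$ denote values at $s=\theta$. We put $f=f_\theta$ and
\[
M_j(X)=\E\bigl[(1+X)^je^{\theta X}\bigr].
\]
We will often use the following facts.

\begin{observation}
\label{obs:facts}
\begin{enumerate}
\item[(i)] We have $\partial_xf_s(x)=s^2(1+(1+s)x)e^{sx}$. So $f_s$ is increasing and convex on $[0,\infty)$.
\item[(ii)] We have $\partial_sf_s(x)=(2sx+s(1+s)x^2)e^{sx}$. So for $j\geq1$, the function $\partial_s^jf_s(x)$ is $e^{sx}$ times a polynomial in $x$ of degree $j+1$ with non-negative coefficients.
\item[(iii)] If $D(X)\leq0$, then $H(X)$, $H'(X)$, and $\E X$ are bounded by a constant, because $f(x)-e^{\theta x}$ is bounded below.
\item[(iv)] For $R\geq1$, Markov's inequality gives
\begin{gather*}
H(X)-H(X\wedge R)\leq M_2(X)/R^2,\qquad D(X)-D(X\wedge R)\lesssim M_2(X)/R,\\
D'(X)-D'(X\wedge R)\lesssim M_3(X)/R.
\end{gather*}
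\end{enumerate}
\end{observation}

\section{Cyber Attacks at the Critical Price}
\label{sec:critical}

In this section we determine how the surplus at price $\gamma$ depends on the number of layers. These estimates are the source of the exponent $4/3$. Write
\[
X_k^*=X_k(\gamma),\qquad d_k=-D(X_k^*),\qquad\lambda_k=\lambda_\gamma(X_k^*).
\]
By (\ref{eqn:D}) and (\ref{eqn:double}) we have $d_0=1$ and $d_{k+1}=\lambda_kd_k$, so $d_k>0$. Since $X_k^*$ is non-decreasing in $k$, the sequence $d_k$ is non-increasing, and $0<\lambda_0\leq\lambda_1\leq\cdots\leq1$. Observation~\ref{obs:facts}(iii) and Lemma~\ref{lmm:link}(i) now give the following.

\begin{observation}
\label{obs:full}
We have $\gamma_\infty\geq\gamma$.
\end{observation}

Put
\[
y_k=\sum_{j<k}d_j,\qquad I_k=\sum_{j<k}\frac1{d_j},\qquad
(\alpha_k,\beta_k,\zeta_k)=\frac{\bigl(D'(X_k^*),D''(X_k^*),D'''(X_k^*)\bigr)}{d_k}.
\]
For $k\geq1$ we have $y_k\geq1$ and $X_k^*\geq X_1^*$, and $X_1^*$ is positive with positive probability. So Observation~\ref{obs:facts}(ii) gives
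\begin{equation}
\label{eqn:moments}
d_k\alpha_k\asymp M_2(X_k^*),\qquad d_k\beta_k\asymp M_3(X_k^*),\qquad d_k\zeta_k\asymp M_4(X_k^*)\qquad(k\geq1).
\end{equation}

\begin{lemma}
\label{lmm:moments}
For $k\geq1$ we have $\alpha_k\asymp y_k$, $I_k\asymp y_k^2$, and $\beta_k\lesssim y_k^2$.
\end{lemma}

\begin{proof}
Write $H_j=H_{X_j^*}$, $D_j=D_{X_j^*}$, $\Lambda_j=\ln\lambda_{\gamma,X_j^*}$, and $\eps=\eps_\gamma$. Since $D_0\equiv-1$, equation (\ref{eqn:D}) shows that for $s$ near $\theta$,
\[
\ln(-D_k)=\sum_{j<k}\Bigl(\Lambda_j+\ln\bigl(1+\eps H_j/D_j\bigr)\Bigr).
\]
By (\ref{eqn:double}), the last logarithm has the same first three derivatives at $\theta$ as $\eps H_j/D_j$. Differentiating one, two, and three times at $\theta$ gives
\begin{align}
\alpha_k&=-\sum_{j<k}\Lambda_j',\label{eqn:one}\\
\beta_k+\alpha_k^2&=\eps''\sum_{j<k}\frac{H_j}{d_j}-\sum_{j<k}\Lambda_j'',\label{eqn:two}\\
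\zeta_k+3\alpha_k\beta_k+2\alpha_k^3&=\sum_{j<k}\frac{\eps'''H_j+3\eps''(H_j'+H_j\alpha_j)}{d_j}-\sum_{j<k}\Lambda_j'''.\label{eqn:three}
\end{align}
Here $H_j\asymp1$ and $H_j'\lesssim1$. By (\ref{eqn:drift}) we have $-\Lambda_j'\asymp d_j$, so (\ref{eqn:one}) gives $\alpha_k\asymp y_k$. By (\ref{eqn:moments}), it follows that
\[
\sum_{j<k}M_2(X_j^*)\lesssim1+\sum_{j<k}d_jy_j\lesssim y_k^2.
\]

The numbers $(\ln H_j)''$ and $(\ln H_j)'''$ are the variance and the third central moment of $X_j^*$ after its distribution has been reweighted by $e^{\theta x}$. The reweighted mean $H_j'/H_j$ is bounded. The third central moment of a non-negative variable is at least minus its mean times its variance. The other terms of $\Lambda_j$ do not depend on $j$, and their sum has positive second derivative. Hence
\[
0<\Lambda_j''\lesssim M_2(X_j^*),\qquad-\Lambda_j'''\lesssim M_2(X_j^*).
\]
Equation (\ref{eqn:two}) with $k=1$ now shows that $\eps''(\theta)>0$. For general $k$ it gives
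\[
\beta_k+y_k^2\lesssim I_k\lesssim\beta_k+y_k^2.
\]
Equation (\ref{eqn:three}) gives $\zeta_k\lesssim y_kI_k+y_k^2\lesssim y_kI_k$. By the Cauchy--Schwarz inequality $M_3^2\leq M_2M_4$, so $\beta_k^2\lesssim\alpha_k\zeta_k\lesssim y_k^2I_k$. Thus $I_k\lesssim y_k\sqrt{I_k}+y_k^2$, which implies $I_k\lesssim y_k^2$. The remaining claims follow.
\end{proof}

Because $d_k$ is non-increasing, we have $y_{2k}\leq2y_k$ and
\[
\frac{k}{d_k}\leq I_{2k}\lesssim y_{2k}^2\lesssim y_k^2\lesssim I_k\leq\frac{k}{d_k}.
\]
So $y_k^2d_k\asymp k$. Since $y_k\leq y_{k+1}\leq2y_k$, this says that $y_{k+1}^3-y_k^3\asymp k$. Summing gives $y_k\asymp k^{2/3}$, and hence $d_k\asymp k^{-1/3}$. Furthermore, $\lambda_k^{\lceil k/2\rceil}\geq d_k/d_{\lfloor k/2\rfloor}\gtrsim1$. Together with (\ref{eqn:moments}), this proves the following.

\begin{theorem}
\label{thm:critical}
In a random cyber-security model, for all $k\geq1$,
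\[
d_k\asymp k^{-1/3},\qquad0\leq1-\lambda_k\lesssim\frac1k,\qquad M_2(X_k^*)\asymp D'(X_k^*)\asymp k^{1/3},\qquad M_3(X_k^*)\lesssim k.
\]
\end{theorem}

\section{Cyber Attacks with a Finite Horizon: the Lower Bound}
\label{sec:lower}

In this section we show that an attacker with horizon $\ell$ has bounded expected surplus even at a price slightly above $\gamma$. Throughout the section,
\[
\delta=a\ell^{-4/3},\qquad g=\gamma+\delta,\qquad0<a\leq1,
\]
and $X_k$ and $V_N$ are taken at price $g$. Implied constants do not depend on $a$, $\ell$, or $N$. By (\ref{eqn:double}), we have $0\leq\eps_g(\theta)\lesssim\delta$ and $|\eps_g'(\theta)|\lesssim\delta$. Our aim is to prove that $D(V_N)<0$ for every $N$ when $a$ is small and $\ell$ is large.

\subsection{The Visible Layers}

\begin{lemma}
\label{lmm:base}
There is a constant $a_0\in(0,1]$ such that $D(X_k)\leq-d_k/2$ whenever $a\leq a_0$ and $k\leq\ell$.
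\end{lemma}

\begin{proof}
Put $e_k=-D(X_k)$, so that $e_0=d_0$. Suppose that $k<\ell$ and $e_k\geq d_k/2$. Then $\eps_g(\theta)H(X_k)\leq C\delta$ for a constant $C$, and $C\delta\leq e_k$ if $a$ is small. Since $\lambda_g(X_k)\geq\lambda_k$, equation (\ref{eqn:D}) gives $e_{k+1}\geq\lambda_k(e_k-C\delta)$. That is,
\[
e_{k+1}/d_{k+1}\geq e_k/d_k-C\delta/d_k.
\]
The sum of $C\delta/d_k$ over $k<\ell$ is $O(\delta\ell^{4/3})=O(a)$, and so it is at most $1/2$ for small $a$. The lemma follows by induction.
\end{proof}

Call $V=V_N$ {\em tame\/} if $N\geq\ell$, $D(V)\leq0$, and $\lambda_g(V)\leq1+1/\ell$. Fix the auxiliary exponent $\varphi=3\theta/5$. The next lemma says that a container which looks worthless on its first $k$ layers is rarely worth much.

\begin{lemma}
\label{lmm:surprise}
If $V$ is tame and $1\leq k\leq\ell$, then
\[
z_k:=\E\bigl[(e^{\varphi V}-1)\mathbf 1_{\{X_k=0\}}\bigr]\lesssim k^{-7/5}.
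\]
\end{lemma}

\begin{proof}
Let $Q(x)=(1+\theta)x-m(g\theta)x^b$ for $x\geq0$. This concave function has its maximum at the point $x_g$ where $b\,m(g\theta)x_g^{b-1}=1+\theta$. Thus $x_g\asymp1$ and $\lambda_g(X)=(H(X)/x_g)^{b-1}$. For $0\leq j\leq\ell$ we have $X_j^*\leq X_j\leq V$, and so
\[
\lambda_j\leq\lambda_g(X_j)\leq\lambda_g(V)\leq1+1/\ell.
\]
By Theorem~\ref{thm:critical},
\begin{equation}
\label{eqn:close}
|H(X_j)-x_g|\lesssim1/(j+1),\qquad|H(V)-x_g|\lesssim1/\ell.
\end{equation}

For $j<\ell$, equation (\ref{eqn:H}) gives
\[
\theta\,\Prob(X_{j+1}=0)=Q(H(X_j))+(1+\theta)\bigl(H(X_{j+1})-H(X_j)\bigr).
\]
The left side is non-increasing in $j$. Averaging over $\lfloor k/2\rfloor\leq j<k$ and using (\ref{eqn:close}), we get
\[
\theta\,\Prob(X_k=0)\leq Q(x_g)+O(k^{-2}).
\]
Next, let $\bar V=\E[V\mid\F^{\ell-1}]$. Then $V_{N+1}$ is distributed as $F_g\bar V$, we have $V_{N+1}\geq V$, and $H(\bar V)\leq H(V)$ by Jensen's inequality. So (\ref{eqn:H}) and (\ref{eqn:close}) give
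\[
\theta\,\Prob(V=0)\geq\theta\,\Prob(V_{N+1}=0)\geq Q(H(V))\geq Q(x_g)-O(\ell^{-2}).
\]
Hence $\Prob(X_k=0<V)\lesssim k^{-2}$. We also have
\[
\E\bigl[(e^{\theta V}-1)\mathbf 1_{\{X_k=0\}}\bigr]\leq H(V)-H(X_k)\lesssim k^{-1}.
\]
Since $e^{\varphi V}-1\leq(e^{\theta V}-1)^{3/5}$, H\"older's inequality gives $z_k\lesssim(k^{-1})^{3/5}(k^{-2})^{2/5}=k^{-7/5}$.
\end{proof}

\subsection{Revealing the Layers One at a Time}

Let $V=V_N$ be tame. For $0\leq k\leq\ell$, define
\[
Z_k(v)=\frac1\varphi\ln\E\bigl[e^{\varphi V(v)}\mid\F_v^k\bigr].
\]
Thus $Z_0$ is a constant and $Z_\ell=V$. Since $X_k\leq V$ and $X_k$ is $\F^k$-measurable, $Z_k\geq X_k$. For $x\geq0$, both $e^{\theta x}$ and $f(x)$ are convex functions of $e^{\varphi x}$; for $f$ this holds because $f'(x)e^{-\varphi x}$ is increasing. Jensen's inequality therefore gives
\begin{equation}
\label{eqn:Z}
D(Z_k)\leq D(V)\leq0,\qquad\lambda_k\leq\lambda_g(Z_k)\leq\lambda_g(V)\leq1+1/\ell.
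\end{equation}
The point of this definition is that the $Z_k$ grow no faster than the fully informed recursion, up to a small error.

\begin{lemma}
\label{lmm:error}
For $0\leq k<\ell$,
\[
D(Z_{k+1})\leq D(F_gZ_k)+O(z_{k+1}),\qquad D'(Z_{k+1})\leq D'(F_gZ_k)+O(z_{k+1}).
\]
\end{lemma}

\begin{proof}
Put
\[
Y=gp(v)-c(v)+\sum_i\E\bigl[V(u_i)\mid\F_{u_i}^{\ell-1}\bigr],\qquad
U=gp(v)-c(v)+\sum_iZ_k(u_i).
\]
Then $V(v)\leq V_{N+1}(v)=Y^+$, and $U^+$ is distributed as $F_gZ_k$. As $k\leq\ell-1$, independence of the subtrees $T(u_i)$ and Jensen's inequality give
\[
\E\bigl[e^{\varphi Y}\mid\F_v^{k+1}\bigr]\leq e^{\varphi U}.
\]
We also have $Y\geq gp(v)-c(v)+\sum_iX_k(u_i)$. So on the $\F_v^{k+1}$-measurable event $\{X_{k+1}>0\}$ we have $Y>0$, hence $V\leq Y$, and hence $Z_{k+1}\leq U$.

On the complementary event, write $w=e^{\varphi Z_{k+1}}$ and $w_0=e^{\varphi U^+}$. Both are at least one. From $e^{\varphi V}\leq1+e^{\varphi Y}$ we get $w\leq1+w_0$. Therefore $w-w_0\leq\min(1,w-1)$. Let $h$ be either $f$ or $\partial_sf_s|_{s=\theta}$. Then $h$ is increasing, and $h'(x)\lesssim(1+x)^2e^{\theta x}\lesssim e^{2\varphi x}$ because $2\varphi>\theta$. So the derivative of $t\mapsto h(\varphi^{-1}\ln t)$ is $O(w)$ on $[1,w]$, and
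\[
h(Z_{k+1})-h(U^+)\lesssim w\min(1,w-1)\leq2(w-1).
\]
Finally, $\E[(w-1)\mathbf 1_{\{X_{k+1}=0\}}]=z_{k+1}$ by the definition of $Z_{k+1}$.
\end{proof}

We now show that a tame $V$ has $D(V)$ well below zero. The reason is that $D'(V)$ is at least of order $\ell^{1/3}$, while $D'(Z_k)$ grows only by about $D(Z_k)^2$ in each step.

\begin{lemma}
\label{lmm:key}
There are constants $a_1\in(0,1/2]$ and $\ell_0$ such that, if $a\leq a_1$ and $\ell\geq\ell_0$, then every tame $V$ satisfies $D(V)\leq-a_1d_\ell$.
\end{lemma}

\begin{proof}
Put $e_k=-D(Z_k)\in[0,1]$. By Lemma~\ref{lmm:error}, (\ref{eqn:D}), and (\ref{eqn:Z}),
\[
e_{k+1}\geq\lambda_ke_k-O(\delta+z_{k+1}).
\]
Divide by $d_{k+1}=\lambda_kd_k$ and sum. Theorem~\ref{thm:critical} and Lemma~\ref{lmm:surprise} give
\begin{equation}
\label{eqn:backward}
\frac{e_k}{d_k}\leq\frac{e_\ell}{d_\ell}+O\Bigl(\sum_{j=k+1}^\ell(\delta+j^{-7/5})j^{1/3}\Bigr)
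\lesssim\frac{e_\ell}{d_\ell}+a+(k+1)^{-1/15}.
\end{equation}
Next, differentiate (\ref{eqn:D}) and use (\ref{eqn:drift}). With $\eps=\eps_g$, and with $H$ and $D$ on the right taken for $Z_k$, we get
\[
D'(F_gZ_k)=\lambda_g(Z_k)\Bigl(D'+\eps'H+\eps H'+\frac{(b\eps+(b-1)D/H)(D+\eps H)}{\theta(1+\theta)}\Bigr).
\]
Lemma~\ref{lmm:error} and (\ref{eqn:Z}) then yield
\[
D'(Z_{k+1})\leq(1+1/\ell)D'(Z_k)+O(e_k^2+\delta+z_{k+1}).
\]
The constant $Z_0$ is $O(1)$ because $D(Z_0)\leq0$. Also $\ell\delta\leq1$ and $\sum_kz_k\lesssim1$. So $D'(V)\lesssim1+\sum_{k<\ell}e_k^2$. On the other hand, $D'(V)\geq D'(X_\ell^*)\gtrsim\ell^{1/3}$. By (\ref{eqn:backward}),
\[
\ell^{1/3}\lesssim1+\sum_{j=1}^{\ell}j^{-2/3}\Bigl(\bigl(e_\ell/d_\ell+a\bigr)^2+j^{-2/15}\Bigr)
\lesssim\ell^{1/3}\bigl(e_\ell/d_\ell+a\bigr)^2+\ell^{1/5}.
\]
For large $\ell$ this forces $e_\ell/d_\ell+a\geq2a_1$ for some constant $a_1\in(0,1/2]$.
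\end{proof}

\begin{theorem}
\label{thm:lower}
For every random cyber-security model there are constants $a_*,C>0$ such that, for all finite $\ell\geq1$ and all $G>0$,
\[
B_\ell(G)\geq(\gamma+a_*\ell^{-4/3})G-C.
\]
\end{theorem}

\begin{proof}
Since $B_\ell$ is non-increasing in $\ell$, we may assume that $\ell\geq\ell_0$. Put $a_2=\lambda_0a_1/2$, and let $a\leq\min(a_0,a_1)$ be a sufficiently small constant. We prove by induction on $N\geq\ell$ that
\begin{equation}
\label{eqn:invariant}
D(V_N)\leq-a_2d_\ell.
\end{equation}
For $N=\ell$ this follows from Lemma~\ref{lmm:base}. Assume (\ref{eqn:invariant}), and write $e=-D(V_N)$ and $\omega=\eps_g(\theta)H(V_N)$. Then $\omega/e\lesssim\delta/d_\ell\lesssim a/\ell$, so $\omega/e\leq1/(2\ell)$ for small $a$. The function $x\mapsto f(x^+)$ is convex. So monotonicity in $N$, Jensen's inequality, and (\ref{eqn:D}) give
\begin{equation}
\label{eqn:sandwich}
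-e\leq D(V_{N+1})\leq D(F_gV_N)=-\lambda_g(V_N)(e-\omega).
\end{equation}
Comparing the two ends gives $\lambda_g(V_N)\leq1/(1-\omega/e)\leq1+1/\ell$. Thus $V_N$ is tame, and Lemma~\ref{lmm:key} improves our assumption to $e\geq a_1d_\ell$. Now (\ref{eqn:sandwich}) gives $D(V_{N+1})\leq-\lambda_0e/2\leq-a_2d_\ell$, which completes the induction.

By Observation~\ref{obs:facts}(iii), $\E V_N$ is bounded by a constant. Apply Lemma~\ref{lmm:link}(ii).
\end{proof}

{\sc Remark:} Lemma~\ref{lmm:error} needs $\varphi>\theta/2$. The convergence of $\sum_jz_jj^{1/3}$ in (\ref{eqn:backward}) follows from our bound on $z_j$ only if $\varphi<2\theta/3$. This explains the choice $\varphi=3\theta/5$.

\section{Cyber Attacks with a Finite Horizon: the Upper Bound}
\label{sec:upper}

In this section we show that the attack of Lemma~\ref{lmm:link}(iii) matches Theorem~\ref{thm:lower}. We must prove that $\E X_\ell(g)\geq1$ at some price $g=\gamma+O(\ell^{-4/3})$. We first make $D(X_k\wedge R)$ positive for some $R$ of order $\ell^{2/3}$. This may reflect only surpluses that are exponentially rare, so it says little about the mean. We then show that $R$ can be halved at the expense of $O(R^{3/2})$ further layers.

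\subsection{The First Scale}

\begin{lemma}
\label{lmm:seed}
For every $A>0$ there is a $J\geq1$, depending also on $A$, such that for all large $n$,
\[
D\bigl(X_n(g)\wedge R\bigr)\geq AR^{-1/2},\qquad\mbox{where }g=\gamma+Jn^{-4/3}\mbox{ and }R=Jn^{2/3}.
\]
\end{lemma}

\begin{proof}
Let $R_1=C_1n^{2/3}$ and $U=X_n^*\wedge R_1$. If the constant $C_1\geq1$ is large, then Theorem~\ref{thm:critical} and Observation~\ref{obs:facts}(iv) give
\[
-D(U)\lesssim n^{-1/3},\qquad D'(U)\gtrsim n^{1/3}.
\]
The function $D_U(s)$ is convex in $s$. Hence $D_U(s)\geq n^{-1/3}$ at $s=\theta+C_2n^{-2/3}$, for a large constant $C_2$.

By (\ref{eqn:double}), $\eps_\gamma(s)\lesssim n^{-4/3}$. The derivative of $\eps_g(s)$ in $g$ is bounded below by a positive constant near $(\gamma,\theta)$. So for large $n$ there is an $\eta\asymp n^{-4/3}$ with $\eps_{\gamma-\eta}(s)\leq0$. By (\ref{eqn:D}) and induction on $k$, we have $\E f_s(X_k(\gamma-\eta))<0$ for all $k$. Put $U_-=X_n(\gamma-\eta)\wedge R_1\leq U$. Then $\E[f_s(U)-f_s(U_-)]\geq n^{-1/3}$. Since $(s-\theta)R_1$ is a constant, $\partial_xf_s\lesssim\partial_xf_\theta$ on $[0,R_1]$. Therefore
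\[
D(U)-D(U_-)\gtrsim n^{-1/3}.
\]

We now reflect this loss below $\gamma$ into a gain above $\gamma$. For $j\geq1$, convexity in the price gives
\[
X_n(\gamma+j\eta)\geq X_n^*+j\bigl(X_n^*-X_n(\gamma-\eta)\bigr)\geq U+j(U-U_-).
\]
The right side is at most $(j+1)R_1$. As $f$ is increasing and convex,
\[
D\bigl(X_n(\gamma+j\eta)\wedge(j+1)R_1\bigr)\geq D(U)+j\bigl(D(U)-D(U_-)\bigr).
\]
For a large $j$, independent of $n$, this is at least $An^{-1/3}$. Choose $J\geq(j+1)C_1$ with $Jn^{-4/3}\geq j\eta$, and note that $n^{-1/3}\geq R^{-1/2}$.
\end{proof}

\subsection{A Random Walk That Carries the Surplus}

Fix $g\geq\gamma$ and write $X_k=X_k(g)$. For $y>0$, let
\[
h_k(y)=\Prob(X_k>y)-\Prob(X_k^*>y)\geq0.
\]
Call a random variable $Y\geq0$ {\em admissible at $k$\/} if its distribution is a mixture of two distributions, where the first has weight at most $b^{-2}$ and is stochastically dominated by $X_k$, and the second is stochastically dominated by $X_k^*$. Such a $Y$ is also admissible at every later index.

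Let $\xi_Y$ be the sum of $\gamma p-c$ and $b-1$ independent copies of $Y$. Then $b\,\E e^{s\xi_Y}=\lambda_{\gamma,Y}(s)$. A {\em $Y$-step\/} has the distribution of $\xi_Y$ reweighted by $e^{\theta x}$ and normalized. Its mean and variance are the first two derivatives of $\ln\lambda_{\gamma,Y}$ at $\theta$. By (\ref{eqn:drift}), a $Y$-step has
\begin{equation}
\label{eqn:step}
\mbox{mean }\ \frac{(b-1)D(Y)}{\theta(1+\theta)H(Y)}\quad\mbox{ and variance }\ O(M_2(Y)).
\end{equation}
A $Y$-step is a non-negative variable minus an independent exponential variable of mean $\kappa=1/(1+\theta)$. So when such a step crosses a level downward, the undershoot is exponential with mean $\kappa$. Note also that
\begin{equation}
\label{eqn:fprime}
f'(y)=\theta^2(1+\theta)(y+\kappa)e^{\theta y}.
\end{equation}

\begin{lemma}
\label{lmm:walk}
Let $Y_1,\ldots,Y_t$ be admissible at $k$. Let $W_0=y,W_1,\ldots,W_t$ be a walk with independent increments, the $i$th of which is a $Y_i$-step, and let $\tau$ be the first time at which the walk is at most zero. If $\psi$ is non-decreasing and vanishes on $(-\infty,0]$, then
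\[
\int_0^\infty\psi h_{k+t}\geq\prod_{i=1}^t\lambda_\gamma(Y_i)\int_0^\infty h_k(y)e^{\theta y}\,\E_y\bigl[e^{-\theta W_t}\psi(W_t);\ \tau>t\bigr]\,dy.
\]
\end{lemma}

\begin{proof}
Let $\Psi(x)=\int_0^x\psi$, so that $\Psi(x^+)=\Psi(x)$ and $\int\psi h_{k+1}=\E\Psi(X_{k+1})-\E\Psi(X_{k+1}^*)$. In (\ref{eqn:X}), lower the price at the top vertex from $g$ to $\gamma$. Then replace the $b$ copies of $X_k$ by copies of $X_k^*$, one at a time. This gives
\[
\int_0^\infty\psi h_{k+1}\geq\sum_{j=0}^{b-1}\int_0^\infty h_k(y)\,\E\psi(y+\gamma p-c+\Sigma_j)\,dy,
\]
where $\Sigma_j$ is an independent sum of $j$ copies of $X_k$ and $b-1-j$ copies of $X_k^*$.

Let $Y$ be admissible at $k$. Among $b-1$ copies of $Y$, the first distribution of the mixture is used with probability at most $1/b$. So the sum of these copies is stochastically dominated by the mixture of $\Sigma_{b-1}$ and $\Sigma_0$ with weights $1/b$ and $1-1/b$. Every $\Sigma_j$ dominates $\Sigma_0$. Hence
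\[
\int_0^\infty\psi h_{k+1}\geq\int_0^\infty\tilde\psi h_k,\qquad\mbox{where }\tilde\psi(y)=\mathbf 1_{\{y>0\}}\,b\,\E\psi(y+\xi_Y).
\]
The function $\tilde\psi$ is again non-decreasing and vanishes on $(-\infty,0]$, so the inequality can be iterated. Finally, $b$ times the distribution of $\xi_Y$ equals $\lambda_\gamma(Y)e^{-\theta x}$ times the distribution of a $Y$-step.
\end{proof}

\begin{lemma}
\label{lmm:boost}
There is a constant $A$ with the following property. If $R\geq1$, $k\geq R^{3/2}$, and $D(X_k\wedge R)\geq AR^{-1/2}$, then some $Y$ admissible at $k$ has $\lambda_\gamma(Y)\geq1+R^{-3/2}$, and its step has mean $\mu\asymp R^{-1/2}$ and second moment $\nu\lesssim R^{1/2}$.
\end{lemma}

\begin{proof}
Put $Y^*=X^*_{\lceil R^{3/2}\rceil}\wedge R\leq X_k\wedge R$. By Theorem~\ref{thm:critical} and Observation~\ref{obs:facts}(iv),
\begin{equation}
\label{eqn:truncated}
0\leq-D(Y^*)\lesssim R^{-1/2},\qquad1-\lambda_\gamma(Y^*)\lesssim R^{-3/2},\qquad M_2(Y^*)\lesssim R^{1/2}.
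\end{equation}
The quantity $D$ is affine under mixing. So there is an admissible mixture $Y$ of $X_k\wedge R$ and $Y^*$ with $D(Y)-D(Y^*)=Ab^{-2}R^{-1/2}$. It stochastically dominates $Y^*$, and both take values in $[0,R]$. On this interval,
\[
(e^{\theta x})'\lesssim f'(x)\lesssim R\,(e^{\theta x})',\qquad\bigl((1+x)^2e^{\theta x}\bigr)'\lesssim Rf'(x).
\]
Integrating against $\Prob(Y>x)-\Prob(Y^*>x)$ gives
\[
AR^{-3/2}\lesssim H(Y)-H(Y^*)\lesssim AR^{-1/2},\qquad M_2(Y)-M_2(Y^*)\lesssim AR^{1/2}.
\]
For a large constant $A$ we thus have $\lambda_\gamma(Y)\geq1+R^{-3/2}$, $D(Y)\asymp R^{-1/2}$, $H(Y)\asymp1$, and $M_2(Y)\lesssim R^{1/2}$. Now use (\ref{eqn:step}).
\end{proof}

\subsection{Halving the Scale}

Fix $A$ as in Lemma~\ref{lmm:boost}.

\begin{lemma}
\label{lmm:halve}
There is a constant $R_0\geq2$ such that, for every $A'>0$, there is a $C(A')$ with the following property. Let $g\geq\gamma$, $R\geq R_0$, and $D(X_k\wedge R)\geq AR^{-1/2}$. Then for $k'=k+\lceil C(A')R^{3/2}\rceil$,
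\[
\E X_{k'}\geq1\qquad\mbox{or}\qquad D\bigl(X_{k'}\wedge(R/2)\bigr)\geq A'R^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $K\geq1$ be a parameter, to be chosen in terms of $A'$. Neither $R_0$ nor the implied constants depend on $K$. Put
\[
\rho=\frac{R}{4\theta},\qquad L=C_3KR,\qquad n=\lceil L^{3/2}\rceil,
\]
where $C_3\geq1$ is a constant fixed below. The hypothesis persists when $k$ increases, so it holds at $k_1=k+n$. We apply Lemma~\ref{lmm:walk} at $k_1$ to a walk with two phases. The first gains a factor exponential in $K$. The second brings the walk below $\rho$ and loses only a power of $K$.

{\sc Phase One:} Take $t_1=\lceil KR^{3/2}\rceil$ steps with the variable $Y$ given by Lemma~\ref{lmm:boost} at $k_1$. Then $\lambda_\gamma(Y)^{t_1}\geq e^{K/2}$. Start at $y\in(0,R]$, and put $w_j(t)=\E_y[(W_t+\kappa)^j;\,\tau>t]$. The undershoot at zero has mean $\kappa$, so
\[
w_1(t+1)=w_1(t)+\mu w_0(t),\qquad w_2(t+1)\leq w_2(t)+2\mu w_1(t)+\nu w_0(t).
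\]
Thus $w_1$ is non-decreasing, $w_1(t_1)\geq y+\kappa$, and $\sum_{t<t_1}w_0(t)\leq w_1(t_1)/\mu$. It follows that
\[
w_2(t_1)\leq(R+\kappa+2\mu t_1+\nu/\mu)\,w_1(t_1)\lesssim KR\,w_1(t_1).
\]
If $C_3$ is large, Markov's inequality gives
\begin{equation}
\label{eqn:phase1}
\E_y\bigl[W_{t_1}+\kappa;\ \tau>t_1,\ W_{t_1}\leq L\bigr]\geq(y+\kappa)/2.
\end{equation}

{\sc Phase Two:} Now use $X_n^*$-steps; the variable $X_n^*$ is admissible because $k_1\geq n$. By (\ref{eqn:step}) and Theorem~\ref{thm:critical}, these steps have negative mean of order $L^{-1/2}$ and variance $O(L^{1/2})$. Restart the clock, and start at $z\in(\rho,L]$.

By Wald's identity, the expected time to enter $(-\infty,3\rho/4]$ is $O(L^{3/2})=O(n)$. If $R_0$ is large, the undershoot is at most $\rho/8$ with probability at least $3/4$. So with probability at least $1/2$, the entrance happens within $O(n)$ steps and lands in $[5\rho/8,3\rho/4]$. Consider the next $\lfloor a_3\rho^2L^{-1/2}\rfloor$ steps, where $a_3>0$ is a small constant. Their total drift is $O(a_3\rho)$ and their total variance is $O(a_3\rho^2)$. By Kolmogorov's inequality, with conditional probability at least $1/2$ the walk stays in $[3\rho/8,\rho]$ during these steps.

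Hence there is an integer $t_2\asymp n$, independent of $z$, such that
\[
\frac1{t_2}\sum_{t=1}^{t_2}\E_z\bigl[W_t+\kappa;\ \tau>t,\ W_t\leq\rho\bigr]
\gtrsim\frac{\rho\cdot\rho^2L^{-1/2}}{L^{3/2}}\gtrsim\frac{z+\kappa}{K^3}.
\]
If instead $z\in(0,\rho]$, the expectation with $t=0$ equals $z+\kappa$. Put $\pi_0=1/2$, and $\pi_t=1/(2t_2)$ for $1\leq t\leq t_2$. Then for every $z\in(0,L]$,
\begin{equation}
\label{eqn:phase2}
\sum_{t=0}^{t_2}\pi_t\,\E_z\bigl[W_t+\kappa;\ \tau>t,\ W_t\leq\rho\bigr]\gtrsim\frac{z+\kappa}{K^3}.
\end{equation}
Moreover, $\lambda_n^t\gtrsim1$ for $t\leq t_2$, by Theorem~\ref{thm:critical}.

{\sc Conclusion:} Let $\psi(y)=f'(y\wedge\rho)$ for $y>0$, and $\psi(y)=0$ otherwise. Lemma~\ref{lmm:walk}, together with (\ref{eqn:fprime}), (\ref{eqn:phase1}), and (\ref{eqn:phase2}), gives
\[
\sum_{t=0}^{t_2}\pi_t\int_0^\infty\psi h_{k_1+t_1+t}\gtrsim\frac{e^{K/2}}{K^3}\int_0^Rf'h_{k_1}.
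\]
The last integral equals $D(X_{k_1}\wedge R)-D(X_{k_1}^*\wedge R)$, which is at least $AR^{-1/2}$. So for some $k_2$ with $k_1\leq k_2\leq k_1+t_1+t_2$,
\begin{equation}
\label{eqn:gain}
\int_0^\infty\psi h_{k_2}\gtrsim e^{K/2}K^{-3}R^{-1/2}.
\end{equation}
On the other hand,
\begin{equation}
\label{eqn:split}
\int_0^\infty\psi h_{k_2}\leq D\bigl(X_{k_2}\wedge(R/2)\bigr)-D\bigl(X_{k_2}^*\wedge(R/2)\bigr)+f'(\rho)\,\E(X_{k_2}-R/2)^+.
\end{equation}
The second term on the right is $O(R^{-1/2})$, by (\ref{eqn:truncated}) with $R/2$ in place of $R$.

Take $C(A')$ so large in terms of $K$ that $k'\geq k_1+t_1+t_2+R$, and suppose that $\E X_{k'}<1$. For $y\geq0$, equation (\ref{eqn:X}) gives $(X_{j+1}(v)-y)^+\geq\sum_i(X_j(u_i)-y-c(v))^+$. By Jensen's inequality,
\[
\E(X_{j+1}-y)^+\geq b\,\E(X_j-y-1)^+.
\]
Iterating, we get $\E(X_{k_2}-R/2)^+\leq2^{-\lfloor R/2\rfloor}$. Since $f'(\rho)\lesssim Re^{R/4}$ and $e^{1/4}<\sqrt2$, the last term of (\ref{eqn:split}) is also $O(R^{-1/2})$. For $K$ large in terms of $A'$, (\ref{eqn:gain}) and (\ref{eqn:split}) therefore give $D(X_{k_2}\wedge(R/2))\geq A'R^{-1/2}$. The same bound holds at $k'\geq k_2$.
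\end{proof}

\begin{theorem}
\label{thm:upper}
For every random cyber-security model there is a constant $C$ such that $\E X_\ell(\gamma+C\ell^{-4/3})\geq1$ for all finite $\ell\geq1$.
\end{theorem}

\begin{proof}
For large $n$, take $g=\gamma+Jn^{-4/3}$, $R=Jn^{2/3}$, and $k=n$ as in Lemma~\ref{lmm:seed}. While $R\geq2R_0$, apply Lemma~\ref{lmm:halve} with $A'=\sqrt2A$. Each application either shows that the mean has reached one, or restores the hypothesis with $R/2$ in place of $R$. When $R\in[R_0,2R_0)$, apply the lemma once more, with a constant $A'>f(R_0)\sqrt{2R_0}$. Its second alternative is then impossible, because $D(X\wedge(R/2))\leq f(R_0)$ for every $X$.

The numbers of layers used are bounded by a geometric series with sum $O(n)$. Thus there is an integer constant $C_4$ such that $\E X_{C_4n}(\gamma+Jn^{-4/3})\geq1$ for all large $n$. Taking $n=\lfloor\ell/C_4\rfloor$ proves the theorem for large $\ell$. The remaining values of $\ell$ are covered by increasing $C$, since $\E X_\ell(g)\geq g\E p-1$.
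\end{proof}

Lemma~\ref{lmm:link}(iii) now gives $\gamma_\ell\leq\gamma+C\ell^{-4/3}$. Letting $\ell\to\infty$ shows that $\gamma_\infty\leq\gamma$. With Observation~\ref{obs:full} and Theorem~\ref{thm:lower}, we obtain the answer to Problem~\ref{prob:horizon}.

\begin{theorem}
\label{thm:main}
Consider the infinite $b$-ary tree, $b\geq2$, with independent weights, exponential costs of mean one, and identically distributed bounded non-negative prizes of positive mean. Then $\gamma_\infty=\gamma$, where $\gamma$ is given by (\ref{eqn:gamma}). There are constants $a_*,C>0$, depending only on $b$ and the prize distribution, such that for every finite $\ell\geq1$,
\[
a_*\ell^{-4/3}\leq\gamma_\ell-\gamma_\infty\leq C\ell^{-4/3}.
\]
\end{theorem}

\begin{corollary}
\label{cor:horizon}
In the setting of Theorem~\ref{thm:main}, the least horizon $\ell$ with $\gamma_\ell\leq(1+\eta)\gamma_\infty$ is $\Theta(\eta^{-3/4})$ as $\eta\downarrow0$.
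\end{corollary}

The same estimates describe a fully informed attack on a deep finite system.

\begin{corollary}
\label{cor:free}
In the setting of Theorem~\ref{thm:main}, the surplus per leaf $\mathcal S(g)=\lim_{k\to\infty}b^{1-k}\E X_k(g)$ exists. It is zero for $0<g\leq\gamma$, and
\[
\mathcal S(\gamma+\delta)=\exp\bigl(-\Theta(\delta^{-3/4})\bigr)\qquad\mbox{as }\delta\downarrow0.
\]
\end{corollary}

\begin{proof}
By (\ref{eqn:X}),
\[
g\E p-1+b\,\E X_k\leq\E X_{k+1}\leq g\E p+b\,\E X_k.
\]
The right inequality shows that $b^{1-k}(\E X_k+g\E p/(b-1))$ is non-increasing, so the limit exists. For $g\leq\gamma$ the means are bounded and the limit is zero. For $g=\gamma+\delta$, Lemma~\ref{lmm:base} gives $\E X_k\lesssim1$ at $k=\lfloor(a_0/\delta)^{3/4}\rfloor$, so $\mathcal S(g)\lesssim b^{-k}$.

By Theorem~\ref{thm:upper}, $\E X_k\geq1\geq1/(b-1)$ at $k=\lceil(C/\delta)^{3/4}\rceil$. The left inequality then gives $\E X_{k+j}-1/(b-1)\geq b^{j-1}g\E p$ for all $j\geq1$. So $\mathcal S(g)\gtrsim b^{-k}$ for this $k$.
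\end{proof}

\section{Summary and Conclusions}
\label{sec:summary}

For $b$-ary trees with independent weights, exponential costs, and bounded prizes, we found that hiding everything more than $\ell$ layers away raises the attacker's limiting cost per unit of prize by $\Theta(\ell^{-4/3})$. The branching number and the prize distribution affect the constants, but not the exponent. The advantage of concealment thus decays slowly, even though the attacker sees exponentially many containers. The upper bound is attained by an attack that plans each block of $\ell$ layers separately. Revising the plan as new layers come into view can reduce the excess cost by at most a constant factor.

Several questions remain open.
\begin{enumerate}
\item Does $\ell^{4/3}(\gamma_\ell-\gamma_\infty)$ converge? If so, does the attack of Lemma~\ref{lmm:link}(iii) attain the limit?
\item Does the exponent $4/3$ persist for other cost distributions, for example when the costs take finitely many values?
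\item What is the best rate if the attacker must pay a small fee for each container that it inspects?
\item Suppose that a defender may correlate the weights in different layers while keeping their marginal distributions. How slowly can the attacker's disadvantage then be made to decay?
\end{enumerate}

\end{document}
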